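# SHARP ENTROPY BOUNDS FOR THE $L_r$-DEVIATION OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure on a class of functions defines an $L_r$ distance between a distribution and its empirical measure. Caponnetto, De Vito and Pontil bounded this distance by a uniform entropy integral. We replace their integral by a capped majorizing measure functional and prove that the resulting bound is attained by some distribution, up to a universal constant. This holds for every class, every $r\in[1,\infty]$, every sample size $n$ and every failure probability $\delta\le\frac12$. For $r\ge2$ the functional depends on $n$ only through $\min(n,r)$, so samples of size $\lceil r\rceil$ determine the worst-case deviation for all larger samples. For binary-valued classes we express the exact order through a weighted Vapnik-Chervonenkis dimension.

## 1. Introduction

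Let $x_1,\dots,x_n$ be drawn independently from a distribution $P$ on $X$, and let $P_n=\frac1n\sum_i\delta_{x_i}$. Given a class $\mathcal F$ of bounded functions carrying a probability measure $\mu$, Caponnetto, De Vito and Pontil [4] measure the error of $P_n$ by

$$d_r(P,P_n)=\Big(\int_{\mathcal F}|Pf-P_nf|^r\,d\mu(f)\Big)^{1/r}.$$

Their main theorem states that, for every $P$, with probability at least $1-\delta$,

$$d_r(P,P_n)\le\frac{C}{\sqrt n}\Big(I_r(\mathcal F,\mu)+\sqrt{\log\tfrac1\delta}\Big),\tag{1}$$

where $I_r$ is an $L_r$ version of the Koltchinskii-Pollard integral. They also show that $I_r$ may be replaced by $\sqrt r$. Neither bound has the right order for every class.

In this paper we find the right order. We define a capped entropy integral $J_{r,n}$ and a diameter $D_r\le2$, and prove that the best distribution-free bound is, up to universal constants,

$$\frac1{\sqrt n}\Big(J_{r,n}(\mathcal F,\mu)+D_r\sqrt{n\wedge\log\tfrac1\delta}\Big).\tag{2}$$

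One always has $J_{r,n}\le\min(4I_r+2,\sqrt{n\wedge r})$. For every finite $r\ge2$ there is a class with $I_r=\infty$ on which $J_{r,n}$ is bounded by a universal constant.

Much is known for $r=\infty$. Rudelson and Vershynin [14] showed that the Koltchinskii-Pollard integral is equivalent to an integral of the combinatorial dimension; see [1] for recent work on rates in terms of this dimension. Such integrals are not sharp for every class. The majorizing measure theorem [8, 15] is sharp for Gaussian suprema, and Giné and Zinn [9] characterized uniform Donsker classes through Gaussian processes. These results concern the large-sample limit. For a fixed sample or a fixed distribution, suprema are characterized by optimal decompositions of the index set [3, 13, 16]. Closest in form to our functional are the truncated rate-distortion integrals of Liu [12] and of Chu and Raginsky [7]. They give two-sided bounds for information-constrained Gaussian couplings and for Gaussian soft maxima.

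Our upper bound is a chaining argument of a familiar kind [2, 8]. The main work is in the lower bound, which must hold at the given sample size, with constants independent of $r$. For $r\ge2$, the functional $J_{r,n}$ is a supremum over measures with arbitrarily many atoms. We show that the complexity seen by any of these measures is already produced by about $n\wedge r$ points. To our knowledge this is new also for $r=\infty$. It is an analogue of the theorem of Tomczak-Jaegermann [17] that the Gaussian type 2 constant of an $m$-dimensional space can be computed with $m$ vectors (see also [10]). Here the exponent $r$ plays the role of the dimension.

Section 2 fixes the setting and recalls two examples. Section 3 states the earlier results that we use. Subsection 4.1 defines $J_{r,n}$ and compares it with $I_r$. Subsection 4.2 contains the main result, Theorem 4, and its consequences. The proofs are in Appendices A and B.

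## 2. Touchstone classes and worst-case deviations

Let $X$ be a locally compact separable metric space, and let $\mathcal P(X)$ be the set of its probability measures. The letters $C,c$ denote positive universal constants, which may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. The $\sigma_i$ are independent Rademacher variables.

**Definition 1.** *A touchstone class is a probability space $(\mathcal F,\mu)$ of functions from $X$ to $[-1,1]$ such that $(f,x)\mapsto f(x)$ is measurable. For a bounded signed measure $M$ and $r\in[1,\infty]$, let $\|M\|_{\mu,r}$ be the $L_r(\mu)$ norm of $f\mapsto Mf$, and let $d_r(P,P')=\|P-P'\|_{\mu,r}$.*

The definition in [4] includes a regularity condition under which $d_\infty$ is the supremum over all of $\mathcal F$. We do not need that condition.

**Definition 2.** *The worst-case deviation and the diameter of $(\mathcal F,\mu)$ are*

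$$\Delta_{r,n}=\sup_{P\in\mathcal P(X)}\mathbb E\,d_r(P,P_n),\qquad D_r=\sup_{x,y\in X}\|\delta_x-\delta_y\|_{\mu,r}.$$

We shall compute the order of $\Delta_{r,n}$ in the two examples of [4], for the following choices of $\mu$.

**Example 1.** *Orthants.* Here $X=\mathbb R^m$, and $\mathcal F$ consists of the functions $f_t(x)=\mathbf 1\{x\le t\text{ coordinatewise}\}$, $t\in\mathbb R^m$. Under $\mu$, the coordinates of $t$ are independent and have atomless laws.

**Example 2.** *Binary digits.* Here $X=(0,1)$ and $\mathcal F=\{b_t:t\ge1\}$, where $b_t(x)$ is the $t$-th binary digit of $x$. The weights $\mu_t=\mu(\{b_t\})$ are positive and non-increasing.

## 3. Entropy integrals and majorizing measures

We first recall the quantities in (1). An *empirical measure* is a measure $Q=\frac1m\sum_{i\le m}\delta_{x_i}$, with $m$ arbitrary. Set

$$H_r(\epsilon)=\sup_Q\,\inf_{A,\,q}\Big\|\sqrt{\log\big(1/q(A(f))\big)}\Big\|_{L_r(\mu)}^2,\qquad I_r=\int_0^\infty\sqrt{H_r(\epsilon)}\,d\epsilon .$$

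Here $Q$ is empirical, and $A$ is a countable measurable partition of $\mathcal F$ into cells of positive measure and $L_2(Q)$-diameter at most $\epsilon$. The cell containing $f$ is $A(f)$, and $q$ is a probability distribution on the cells.

**Theorem 1** ([4, Theorem 3 and Proposition 5]). *For every $P$, $r\in[1,\infty]$ and $\delta\in(0,\frac12)$, inequality (1) holds with probability at least $1-\delta$. The same is true with $\sqrt r$ in place of $I_r$.*

Our lower bound rests on two published results. The first is Talagrand's half of the majorizing measure theorem.

**Theorem 2** ([15]; see [16, Chapter 2]). *Let $T$ be a finite subset of a Euclidean space, and let $G$ be the centered Gaussian process whose covariance is the inner product. There are successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ of $T$ with $|\mathcal A_j|\le2^{2^j}$ and*

$$\max_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal A_j(t)\le C\,\mathbb E\max_{t\in T}G(t).$$

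The second is combinatorial. For $a>0$, a set $T\subset\mathbb R^\ell$ *$a$-shatters* a set $S$ of coordinates if there are levels $(h_i)_{i\in S}$ with the following property: for every $S'\subset S$, some $t\in T$ satisfies $t_i\ge h_i+a$ on $S'$ and $t_i\le h_i$ on $S\setminus S'$. Let $v(T,a)$ be the largest size of such an $S$. An *$a$-net* of $T$ is a subset of $T$ that approximates every point of $T$ within $a$ in the supremum norm.

**Theorem 3** ([14, (1.4) and Theorem 4.4]). *There are universal constants $c,C$ such that every nonempty $T\subset[-1,1]^\ell$ has a $\frac14$-net of cardinality at most $\exp\big(Cv\log^2(4\ell/v)\big)$, where $v=v(T,c)$. For $v=0$ the bound is read as $1$.*

The estimate in [14] has a smaller power of the logarithm, but this form is enough for us.

## 4. Two-sided $L_r$ results

From now on we write

$$k=n\wedge r .$$

### 4.1. Capped entropies

Let $Q$ be an empirical measure. We denote by $\mathbb S_Q$ the unit sphere of the finite-dimensional space $L_2(Q)$, and by $B(u,\epsilon)$ the closed balls of that space. Each $f\in\mathcal F$ has a standard deviation and a direction,

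$$s_Q(f)=\|f-Qf\|_{L_2(Q)},\qquad \hat f=\frac{f-Qf}{s_Q(f)}\in\mathbb S_Q .$$

When $s_Q(f)=0$ we take $\hat f$ to be the constant function $1$.

**Definition 3.** *For a probability measure $q$ on $\mathbb S_Q$ and $u\in\mathbb S_Q$, let*

$$\phi_q(u)=\int_0^1\sqrt{k\wedge\log\frac{e}{q(B(u,\epsilon))}}\;d\epsilon .$$

*The capped entropy integral of $(\mathcal F,\mu)$ is*

$$J_{r,n}=\sup_QJ_{r,n}(Q),\qquad\text{where}\quad J_{r,n}(Q)=\inf_q\big\|s_Q(f)\,\phi_q(\hat f)\big\|_{L_r(\mu)} .$$

*For $r\ge2$ the supremum is over all empirical measures. For $r<2$ it is over those of the form $\frac1{2n}\sum_{i\le2n}\delta_{x_i}$.*

This differs from $I_r$ in three ways. The supremum over $Q$ and the $L_r$ norm are taken after the integration over scales. The size of a function is separated from its direction. Finally, the entropy is capped at level $k$.

**Proposition 1.** *Let $r\in[1,\infty]$ and $n\ge1$.*

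(a) *$1\le\phi_q\le\sqrt k$, and $q\mapsto\phi_q(u)$ is weakly continuous for every $u$.*

(b) *$J_{r,n}\le\sqrt k$. If $r\ge2$, then also $J_{r,n}\le D_r\sqrt k$.*

(c) *$J_{r,n}\le4I_r+2$.*

(d) *$J_{\infty,n}(Q)=\lim_{r\to\infty}J_{r,n}(Q)$ for every $Q$.*

### 4.2. Matching bounds on $d_r(P,P_n)$

We can now state the main result.

**Theorem 4.** *Let $(\mathcal F,\mu)$ be a touchstone class, $r\in[1,\infty]$ and $n\ge1$. Then*

$$\Delta_{r,n}\asymp\frac{J_{r,n}}{\sqrt n}.\tag{3}$$

*Moreover, let $\delta\in(0,\frac12]$ and let $U$ be the quantity (2).*

(a) *For every $P\in\mathcal P(X)$, one has $d_r(P,P_n)\le CU$ with probability at least $1-\delta$.*

(b) *For some $P\in\mathcal P(X)$, one has $d_r(P,P_n)\ge cU$ with probability at least $\delta$.*

By Proposition 1, part (a) contains both statements of Theorem 1. By part (b), no bound valid for all $P$ can improve on it by more than a universal factor, on any class and at any sample size. The distribution in (b) may depend on $n$, $r$ and $\delta$.

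For $r\ge2$, the functional $J_{r,n}$ is constant in $n$ once $n\ge r$. So (3) has the following immediate consequence, which involves no entropy at all.

**Corollary 1.** *Let $2\le r<\infty$ and $m=\lceil r\rceil$. For every touchstone class and every $n\ge m$,*

$$\Delta_{r,n}\asymp\sqrt{\frac mn}\;\Delta_{r,m}.$$

For instance, let $\mathcal F$ consist of $N$ functions, let $\mu$ be uniform and let $r=\max(2,\log N)$. Then $d_r\le d_\infty\le e\,d_r$. Hence the worst-case *uniform* deviation of any $N$ functions is determined, at all larger sample sizes, by samples of size about $\log N$.

For binary-valued classes, (3) leads to a combinatorial formula. Let $p_1=\sup_{x,y}\mu\{f:f(x)\ne f(y)\}$, and for $d\ge2$ let

$$p_d=\sup_{x_1,\dots,x_d}\ \min_{v\in\{0,1\}^d}\mu\{f:(f(x_1),\dots,f(x_d))=v\}.$$

The sequence $(p_d)_{d\ge1}$ is non-increasing. For $r=\infty$ we read $p^{1/r}$ as $\mathbf 1\{p>0\}$.

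**Corollary 2.** *If the functions in $\mathcal F$ take values in $\{0,1\}$ and $r\in[2,\infty]$, then*

$$\Delta_{r,n}\asymp\max_{1\le d\le n}\sqrt{\frac dn}\;p_d^{1/r}.$$

At $r=\infty$ this is the classical rate for Vapnik-Chervonenkis classes. For finite $r$, a shattered set counts in full, up to a constant, when each of its patterns has mass at least $e^{-r}$.

**Example 1 (cont.)** Clearly $p_1=1$. The VC-dimension is $m$, so $p_d=0$ for $d>m$. For $2\le d\le m$, let the $i$-th coordinate of $x_i$ be a median of $t_i$, and let its other coordinates tend to $-\infty$. This shows that $p_d=2^{-d}$. Therefore, for $r\ge2$,

$$\Delta_{r,n}\asymp\sqrt{\frac{m\wedge r\wedge n}{n}} .$$

**Example 2 (cont.)** For $2\le r<\infty$ we claim that

$$\Delta_{r,n}\asymp\frac1{\sqrt n}\Big(\sum_t\mu_t\,\big(n\wedge r\wedge\log(et)\big)^{r/2}\Big)^{1/r}.\tag{4}$$

The upper bound follows from (3) with $q=\frac6{\pi^2}\sum_tt^{-2}\delta_{\hat b_t}$.

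For the lower bound, the points $\frac13$ and $\frac23$ give $p_1=1$. Put $\theta_d=\sum_{t\ge2^d}\mu_t$. For $d\ge2$, choose $x_1,\dots,x_d$ whose $t$-th digits spell out $t$ modulo $2^d$. By monotonicity of the weights, $p_d\ge\sum_{j\ge1}\mu_{j2^d}\ge2^{-d}\theta_d$. The sum in (4) is at most $\sum_{0\le d\le k}(d+2)^{r/2}\theta_d$. By Corollary 2, this is at most $(r+1)(C\sqrt n\,\Delta_{r,n})^r$, which proves (4).

If $\mu_t\propto t^{-2}$, then (4) gives $\sqrt n\,\Delta_{r,n}\asymp\sqrt{n\wedge r}$. So the sample size $\lceil r\rceil$ in Corollary 1 cannot be replaced by one of smaller order.

Next let $\mu=(1-\eta)\delta_{b_1}+\eta\mu'$, where $\eta=r^{-r/2}$ and $\mu'_t\propto1/(t\log^2(et))$. The sum in (4) lies in $[1,2]$, so $J_{r,n}\asymp1$. On the other hand, for every $m$ there is an empirical $Q$ under which $b_1,\dots,b_m$ are independent fair bits. For $\epsilon<1/\sqrt2$ these functions lie in different cells. Jensen's and Gibbs' inequalities then give $H_r(\epsilon)\ge\sum_{t\le m}\mu_t\log(\mu_1/\mu_t)$, which diverges with $m$. Thus $I_r=\infty$. Theorem 1 gives only the order $\sqrt{r/n}$, whereas the true order is $1/\sqrt n$.

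## Appendix A. Proofs for Subsection 4.1

*Proof of Proposition 1.* (a) The bounds are clear. If $q_i\to q$ weakly, then $q_i(B(u,\epsilon))\to q(B(u,\epsilon))$ for all but countably many $\epsilon$. The integrand defining $\phi_q$ is a bounded continuous function of this mass, so dominated convergence applies.

(b) By (a), $J_{r,n}(Q)\le\sqrt k\,\|s_Q\|_{L_r(\mu)}$, and $s_Q\le1$. Also $s_Q(f)^2=\frac12\iint(f(x)-f(y))^2\,dQ(x)\,dQ(y)$. For $r\ge2$, Minkowski's inequality in $L_{r/2}(\mu)$ gives $\|s_Q\|_{L_r(\mu)}\le D_r$.

(c) Assume that $I_r<\infty$ and fix $Q$. For $j\ge2$, take a partition $A_j$ at scale $2^{-j}$ and a distribution $q_j$ on its cells, as in the definition of $H_r$. Pick a function $f_a$ in each cell $a$, and set

$$q=\sum_{j\ge2}2^{1-j}\sum_{a\in A_j}q_j(a)\,\delta_{\hat f_a}.$$

Let $s=s_Q(f)\in(0,1]$ and $a=A_j(f)$. In $L_2(Q)$ we have $\|\hat f-\hat f_a\|\le2\|f-f_a\|/s\le2^{1-j}/s$. This also holds when $s_Q(f_a)=0$, since then $\|f-f_a\|\ge s$. Hence $q(B(\hat f,t/s))\ge2^{1-j}q_j(a)$ for $t>2^{1-j}$. Substituting $t=s\epsilon$ and splitting $(0,1]$ into the intervals $(2^{1-j},2^{2-j}]$, we obtain

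$$s_Q(f)\,\phi_q(\hat f)\le\sum_{j\ge2}2^{1-j}\Big(\sqrt j+\sqrt{\log\big(1/q_j(A_j(f))\big)}\Big).$$

Take the $L_r(\mu)$ norm and optimize over $A_j$ and $q_j$. Since $H_r$ is non-increasing,

$$J_{r,n}(Q)\le2+\sum_{j\ge2}2^{1-j}\sqrt{H_r(2^{-j})}\le2+4I_r .$$

(d) For $r\ge n$ the function $\phi_q$ does not depend on $r$. Hence $J_{r,n}(Q)$ increases to a limit $L\le J_{\infty,n}(Q)$. By (a) and dominated convergence, $q\mapsto\|s_Q(f)\phi_q(\hat f)\|_{L_r(\mu)}$ is continuous on the compact space $\mathcal P(\mathbb S_Q)$ for finite $r$. The sets where this function is at most $L$ are therefore nonempty, compact and decreasing in $r$. Any point of their intersection shows that $J_{\infty,n}(Q)\le L$. ∎

## Appendix B. Proofs for Subsection 4.2

Throughout this appendix,

$$K=\sqrt n\,\Delta_{r,n}.$$

Lemma 1 proves that $K\le CJ_{r,n}$. The reverse inequality is Lemma 6, which uses Lemmas 2 to 5.

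For $\mathbf x,\mathbf x'\in X^n$ put $Z(u)=n^{-1/2}\sum_i\sigma_i(u(x_i)-u(x_i'))$. Symmetrization with an independent copy of the sample gives

$$K\le\sup_{\mathbf x,\mathbf x'}\mathbb E_\sigma\|Z(f)\|_{L_r(\mu)}.\tag{5}$$

**Lemma 1.** *Let $Q$ be the empirical measure of the $2n$ points $\mathbf x,\mathbf x'$. Then $\mathbb E_\sigma\|Z(f)\|_{L_r(\mu)}\le CJ_{r,n}(Q)$.*

*Proof.* We chain through averages over balls, a device going back to Fernique [8]. Write $\|\cdot\|$ for the norm of $L_2(Q)$. The process $Z$ is linear and $Z(f)=s_Q(f)Z(\hat f)$. The squares of the coefficients of $Z(u)$ sum to at most $4\|u\|^2$. Hence

$$|Z(u)|\le2\sqrt n\,\|u\|,\qquad\mathbb E\exp\frac{Z(u)^2}{16\|u\|^2}\le\sqrt2,\tag{6}$$

with the convention $0/0=0$. Fix $q\in\mathcal P(\mathbb S_Q)$, let $\bar q=q+\delta_0$, and define

$$Y=\iint\exp\frac{Z(v-v')^2}{16\|v-v'\|^2}\,d\bar q(v)\,d\bar q(v').$$

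Then $Y\ge1$ and $\mathbb EY\le C$.

Let $L=\lfloor\log_2k\rfloor$. For $u\in\mathbb S_Q$ and $0\le j\le L$, let $\epsilon_j(u)\le2$ be the least radius with $q(B(u,\epsilon_j(u)))\ge e^{-2^j}$. Let $u_j$ be the $q$-barycenter of this ball, so that $\|u-u_j\|\le\epsilon_j(u)$. If $\epsilon<\epsilon_j(u)$, then $2^j\le k\wedge\log(1/q(B(u,\epsilon)))$. Summing a geometric series, and using that the integrand of $\phi_q$ is non-increasing, we get

$$\sum_{j\le L}2^{j/2}\epsilon_j(u)=\int_0^2\sum_{j\le L}2^{j/2}\mathbf 1\{\epsilon<\epsilon_j(u)\}\,d\epsilon\le C\phi_q(u).\tag{7}$$

For $j\ge1$, points of the balls defining $u_j$ and $u_{j-1}$ are within $2\epsilon_{j-1}(u)$ of each other. Jensen's inequality on the product of these balls yields

$$|Z(u_j-u_{j-1})|\le8\epsilon_{j-1}(u)\sqrt{2^{j+1}+\log Y}\le C\,2^{j/2}\epsilon_{j-1}(u)\sqrt Y .$$

The same argument for the first ball and the set $\{0\}$ gives $|Z(u_0)|\le C\sqrt Y$. By (7), $|Z(u_L)|\le C\sqrt Y\phi_q(u)$ for all $u$ simultaneously.

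It remains to bound the last increment. We have

$$\mathbb E\big\|s_Q(f)Z(\hat f-\hat f_L)\big\|_{L_r(\mu)}\le C\sqrt k\,\big\|s_Q(f)\epsilon_L(\hat f)\big\|_{L_r(\mu)} .$$

For $r\ge n$ this follows from the first bound in (6). For $r<n$ it follows from Jensen's inequality, Fubini's theorem and the moment bound $(\mathbb E|Z(u)|^r)^{1/r}\le C\sqrt r\|u\|$. By (7), $\sqrt k\,\epsilon_L\le C\phi_q$. Add the two estimates and take the infimum over $q$. ∎

We turn to the lower bound. The first step is that $K$ controls all Rademacher sums of length at most $n$.

**Lemma 2.** *Let $1\le d\le n$, let $x_1,\dots,x_d\in X$, and let $Q$ be empirical. Then*

$$\mathbb E_\sigma\Big\|\sum_{i\le d}\sigma_i(\delta_{x_i}-Q)\Big\|_{\mu,r}\le4K\sqrt d .$$

*In particular, $D_r\le4K$.*

*Proof.* By Jensen's inequality it suffices to bound $\mathbb E\|\sum_i\sigma_iv_i\|_{\mu,r}$, where $v_i=\delta_{x_i}-\delta_{y_i}$ and the points $y_i$ are arbitrary.

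Let $P=\frac1{2d}\sum_i(\delta_{x_i}+\delta_{y_i})$. Generate each of $n$ observations by drawing a uniform index $i$ and a random sign, which selects $x_i$ or $y_i$. Reversing all the signs gives another sample from $P$, with empirical measure $P_n'$. Then $n(P_n-P_n')=\sum_iS_iv_i$, where $S_i$ is the sum of the signs attached to the index $i$. By the triangle inequality, $\mathbb E\|\sum_iS_iv_i\|_{\mu,r}\le2K\sqrt n$.

The vector $(S_i)$ has the same law as $(\sigma_i|S_i|)$ with independent $\sigma_i$. So Jensen's inequality gives

$$\mathbb E\Big\|\sum_iS_iv_i\Big\|_{\mu,r}\ge\mathbb E|S_1|\cdot\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|_{\mu,r}.$$

Finally, $\mathbb ES_1^2=n/d$ and $\mathbb ES_1^4\le4(n/d)^2$. By Hölder's inequality, $\mathbb E|S_1|\ge\frac12\sqrt{n/d}$. ∎

The next lemma compares two sums with the same covariance. Lindeberg's method applied to a soft maximum is well known [5, 6]. Here we use a different temperature at each level of a chaining tree, which avoids a logarithmic loss.

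**Lemma 3.** *Let $T\subset\mathbb R^\ell$ be finite and nonempty, and let $\kappa\ge0$. Assume that*

(i) *$\|t\|_\infty\le\kappa\,\ell^{11/20}$ for all $t\in T$;*

(ii) *$a\le\kappa(\ell/d)^{11/20}$ whenever $T$ $a$-shatters a set of $d\ge1$ coordinates.*

*Let $m\le\ell$, and let $(\xi_i)_{i\le m}$ and $(\xi_i')_{i\le m}$ each be a sequence of independent centered random vectors with $\|\xi_i\|_1,\|\xi'_i\|_1\le2$. Suppose that $\xi_i$ and $\xi_i'$ have the same covariance for every $i$. Then*

$$\Big|\mathbb E\max_{t\in T}\ t\cdot\sum_i\xi_i-\mathbb E\max_{t\in T}\ t\cdot\sum_i\xi_i'\Big|\le C\kappa\,\ell\Big(\frac{\log(e|T|)}{\ell}\Big)^{1/15}.$$

*Proof.* The case $\kappa=0$ is trivial, so by scaling we assume $\kappa=1$.

*Step 1: nets.* We iterate over scales as in [14]. Let $N(a)$ be the least size of an $a$-net of $T$. For $t_0\in T$, apply Theorem 3 to

$$(4a)^{-1}\big((T-t_0)\cap[-4a,4a]^\ell\big).$$

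By (ii), the dimension $v$ appearing there satisfies $v\le v(T,4ca)\le C\ell a^{-20/11}$. Since $y\log^2(4/y)\le Cy^{11/12}$ on $(0,1]$, the points of $T$ within $4a$ of $t_0$ have an $a$-net of size at most $\exp(C\ell a^{-5/3})$. Thus $\log N(a)\le\log N(4a)+C\ell a^{-5/3}$. As $N(a)=1$ for large $a$, iteration gives

$$\log N(a)\le C\ell a^{-5/3}\qquad\text{for all }a>0.\tag{8}$$

*Step 2: a tree.* Let $L\ge1$ be the least integer with $2^L\ge\log(e|T|)$, and put

$$\tau_j=2^j/\ell,\qquad a_j=\tau_j^{-3/5},\qquad\beta_j=\tau_j^{1/3}/a_j .$$

Then

$$2^j/\beta_j=\ell\,\tau_j^{1/15},\qquad\beta_ja_j^2=\tau_j^{-4/15},\qquad\beta_j^2a_j^3=\tau_j^{1/15}.\tag{9}$$

Let $T_0=\{0\}$ and $T_L=T$. For $0<j<L$, use (8) to choose a $Ca_j$-net $T_j$ of $T$ with $\log|T_j|\le2^j$. For $j\ge1$, give each $t\in T_j$ a parent in $T_{j-1}$ within distance $Ca_j$. For $j=1$ this is possible by (i). Discard the nodes that have no descendant in $T_L$. Since the $a_j$ decrease geometrically, every leaf descending from a node $s\in T_{j-1}$ is within $Ca_j$ of $s$ in the supremum norm.

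*Step 3: smoothing.* For $y\in\mathbb R^\ell$ define, from the leaves to the root,

$$\Phi_{L,t}(y)=t\cdot y,\qquad\Phi_{j-1,s}(y)=\frac1{\beta_j}\log\sum_{t\text{ child of }s}e^{\beta_j\Phi_{j,t}(y)},$$

and let $\Phi=\Phi_{0,0}$. By (9),

$$0\le\Phi(y)-\max_{t\in T}t\cdot y\le\sum_{j=1}^L2^j/\beta_j\le C\ell\,\tau_L^{1/15}.\tag{10}$$

Fix $z$ with $\|z\|_1\le2$, and let primes denote derivatives in the direction $z$. For a node $s\in T_{j-1}$, let $\langle\cdot\rangle$ be the average over its children $t$ with weights proportional to $e^{\beta_j\Phi_{j,t}}$. Put $V_t=\Phi'_{j,t}-\langle\Phi'_{j,t}\rangle$. Differentiation gives

$$\begin{aligned}
\Phi'_{j-1,s}&=\langle\Phi'_{j,t}\rangle,\\
\Phi''_{j-1,s}&=\langle\Phi''_{j,t}\rangle+\beta_j\langle V_t^2\rangle,\\
\Phi'''_{j-1,s}&=\langle\Phi'''_{j,t}\rangle+3\beta_j\langle V_t\Phi''_{j,t}\rangle+\beta_j^2\langle V_t^3\rangle .
\end{aligned}$$

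By the first identity, $\Phi'_{j,t}$ is a convex combination of the numbers $w\cdot z$, where $w$ runs over the leaves descending from $t$. These numbers are within $Ca_j$ of $s\cdot z$, so $|V_t|\le Ca_j$. The second identity and (9) then give

$$|\Phi''_{j,t}|\le C\sum_{i>j}\beta_ia_i^2\le C\beta_ja_j^2 .$$

By the third identity, passing from level $j$ to level $j-1$ increases the bound on the third derivative by at most $C\beta_j^2a_j^3$. Hence $|\Phi'''|\le C\tau_L^{1/15}$ everywhere.

*Step 4: replacement.* Take the two sequences independent of each other, and replace $\xi_i$ by $\xi_i'$ one index at a time. In the Taylor expansion of $\Phi$ around the sum of the other terms, the terms of order at most two have equal expectations. So each replacement changes the expectation of $\Phi$ by at most $C\tau_L^{1/15}$. There are at most $\ell$ replacements. The lemma follows from (10) and $2^L\le2\log(e|T|)$. ∎

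We can now pass from short Rademacher sums to the Gaussian process. For an empirical $Q$, let

$$G(u)=\sum_{x\in\operatorname{supp}Q}\sqrt{Q(\{x\})}\;g_x\,u(x),$$

where the $g_x$ are independent standard normal variables. The covariance of $G$ is the inner product of $L_2(Q)$.

**Lemma 4.** *Let $k\ge20$ and $N\le e^{2k}$. Let $u_1,\dots,u_N$ be random elements of $\mathbb S_Q$, independent of $G$. Suppose that for all $1\le d\le k$ and all $x_1,\dots,x_d\in\operatorname{supp}Q$, not necessarily distinct,*

$$\Big[\mathbb E_u\Big(\mathbb E_\sigma\max_{j\le N}\Big|\sum_{i\le d}\sigma_iu_j(x_i)\Big|\Big)^k\Big]^{1/k}\le A\sqrt d .\tag{11}$$

*Then $\mathbb E\max_{j\le N}|G(u_j)|\le CA$.*

*Proof.* Draw $x_1,x_2,\dots$ independently from $Q$, independently of the $u_j$, and set

$$w(m)=\frac1{\sqrt m}\,\mathbb E\max_j\Big|\sum_{i\le m}\sigma_iu_j(x_i)\Big| .$$

By (11), $w(\lfloor k\rfloor)\le A$. By the central limit theorem in $\mathbb R^{\operatorname{supp}Q}$ and the boundedness of second moments, $w(m)\to\mathbb E\max_j|G(u_j)|$. Summing over $m=2^i\lfloor k\rfloor$, we see that it suffices to prove

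$$|w(2m)-w(m)|\le CA\,(k/m)^{1/15}\qquad\text{for }m\ge\lfloor k\rfloor .\tag{12}$$

Let $\ell=2m$ and fix $x_1,\dots,x_\ell$. Define

$$T=\{\pm(u_j(x_i))_{i\le\ell}:j\le N\},\qquad R_S=\mathbb E_\sigma\max_{t\in T}\sum_{i\in S}\sigma_it_i ,$$

$$\Lambda=\max_{1\le|S|\le k/20}\ \frac{R_S}{\sqrt{|S|}\,(e\ell/|S|)^{1/20}},$$

where $S\subset\{1,\dots,\ell\}$. By (11) and the inequality $\binom\ell d\le(e\ell/d)^d$,

$$\mathbb E_u\Lambda^k\le A^k\sum_{1\le d\le k/20}\binom\ell d\Big(\frac{e\ell}d\Big)^{-k/20}\le kA^k .$$

Hence $\mathbb E_u\Lambda\le2A$.

We check that $T$ satisfies the assumptions of Lemma 3 with $\kappa=C\Lambda/\sqrt\ell$. Sets $S$ of size one give (i). For (ii), suppose that $d$ coordinates are $a$-shattered. Then $2^d\le|T|\le2e^{2k}$, so $d\le3k$. Choose among these coordinates a set $S$ of size $d\wedge\lfloor k/20\rfloor\ge d/120$. Since $S$ is $a$-shattered, $R_S\ge a|S|/2$. Therefore

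$$a\le C\Lambda\,d^{-1/2}(\ell/d)^{1/20}=C\Lambda\,\ell^{-1/2}(\ell/d)^{11/20}.$$

Let $e_1,\dots,e_\ell$ be the standard basis. For $i\le m$, put $\xi_i=(\sigma_{2i-1}e_{2i-1}+\sigma_{2i}e_{2i})/\sqrt2$, and let $\xi_i'$ be uniform on $\{\pm e_{2i-1},\pm e_{2i}\}$. These vectors are centered and have the same covariance. After averaging over the $x_i$ and the $u_j$, the two expectations in Lemma 3 become $\sqrt m\,w(2m)$ and $\sqrt m\,w(m)$. Their difference is at most $CA\sqrt\ell\,(k/\ell)^{1/15}$, which is (12). ∎

The next lemma is a known form of the majorizing measure theorem [15, 16]. We include its short derivation from Theorem 2.

**Lemma 5.** *For every probability measure $\pi$ on a finite set $T\subset L_2(Q)$,*

$$\int_T\int_0^\infty\sqrt{\log\frac1{\pi(B(t,\epsilon))}}\;d\epsilon\,d\pi(t)\le C\,\mathbb E\max_{t\in T}G(t).$$

*Proof.* Take the partitions of Theorem 2, and put $Y(t)=\sum_{j\ge1}2^{-2^{j+1}}/\pi(\mathcal A_j(t))$. Then $\int Y\,d\pi\le1$ and $\log(1/\pi(\mathcal A_j(t)))\le2^{j+1}(1+Y(t))$. The inner integral is at most

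$$\sum_{j\ge1}\operatorname{diam}\mathcal A_{j-1}(t)\,\sqrt{\log\frac1{\pi(\mathcal A_j(t))}}\le C\sqrt{1+Y(t)}\;\mathbb E\max_TG .$$

Integrate with respect to $\pi$. ∎

The last lemma selects $q$ by a change of density, in the spirit of Lewis [11]. It then realizes the cap $k$ by sampling about $e^k$ directions; compare the random selection in [12].

**Lemma 6.** *$J_{r,n}\le CK$.*

*Proof.* We first dispose of three cases.

If $r<2$, then $Q=\frac1{2n}\sum_{i\le2n}\delta_{x_i}$. Khintchine's and Minkowski's inequalities, followed by Lemma 2 for each half of the points, give

$$c\sqrt n\,\|s_Q\|_{L_r(\mu)}\le\mathbb E_\sigma\Big\|\sum_{i\le2n}\sigma_i(\delta_{x_i}-Q)\Big\|_{\mu,r}\le8K\sqrt n .$$

This suffices because $\phi_q\le\sqrt2$. If $r\ge2$ and $k<20$, use Proposition 1(b) and $D_r\le4K$. The case $r=\infty$ follows from that of finite $r$, by Proposition 1(d) and $\Delta_{r,n}\le\Delta_{\infty,n}$.

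So let $20\le k\le r<\infty$. Fix an empirical $Q$. We may assume that $\|s_Q\|_{L_r(\mu)}>0$.

*Step 1: change of density.* Given $q\in\mathcal P(\mathbb S_Q)$, let $\Gamma_q=\|s_Q(f)\phi_q(\hat f)\|_{L_r(\mu)}>0$. Let $\Theta(q)$ be the law of $\hat f$ when $f$ has the distribution

$$\Gamma_q^{-r}\,s_Q(f)^r\,\phi_q(\hat f)^r\,d\mu(f).$$

By Proposition 1(a) and dominated convergence, $\Theta$ is a weakly continuous map of the compact convex set $\mathcal P(\mathbb S_Q)$ into itself. The Schauder-Tychonoff theorem provides a fixed point $q$. Write $\Gamma=\Gamma_q$. Since $J_{r,n}(Q)\le\Gamma$, it suffices to prove $\Gamma\le CK$.

The measure $q$ is carried by functions $u$ with $Qu=0$. If $M$ is a signed measure on $\operatorname{supp}Q$ of total mass zero, then $Mf=s_Q(f)M\hat f$. So the fixed point equation gives

$$\int\frac{|Mu|^r}{\phi_q(u)^r}\,dq(u)=\frac{\|M\|_{\mu,r}^r}{\Gamma^r}.\tag{13}$$

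Since $\phi_q\ge1$ and $\sum_{i\ge1}2^{-i}=1$, there is $\lambda\in\{2,4,8,\dots\}$ for which the set $E=\{\lambda/2\le\phi_q<\lambda\}$ satisfies $q(E)\ge1/\lambda$. Necessarily $\lambda\le2\sqrt k$. Let $\nu=q(\,\cdot\mid E)$, so that $\nu\le\lambda q$. Draw $u_1,\dots,u_N$ independently from $\nu$, with $N=\lceil e^k\rceil$, and set

$$W=\mathbb E\max_{j\le N}|G(u_j)|.$$

*Step 2: upper bound on $W$.* By (13),

$$\mathbb E_u\max_j|Mu_j|^r\le N\int|Mu|^r\,d\nu(u)\le N\lambda^{r+1}\,\Gamma^{-r}\|M\|_{\mu,r}^r .$$

Because $k\le r$, we have $(N\lambda)^{1/r}\le C$, and hence

$$\big(\mathbb E_u\max_j|Mu_j|^k\big)^{1/k}\le C\lambda\,\Gamma^{-1}\|M\|_{\mu,r}.$$

Take $M=\sum_{i\le d}\sigma_i(\delta_{x_i}-Q)$, with $d\le k\le n$ and $x_i\in\operatorname{supp}Q$. Then $Mu_j=\sum_i\sigma_iu_j(x_i)$. Minkowski's inequality and Lemma 2 show that (11) holds with $A=C\lambda K/\Gamma$. By Lemma 4,

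$$W\le C\lambda K/\Gamma.\tag{14}$$

*Step 3: lower bound on $W$.* Let $\pi=\frac1N\sum_j\delta_{u_j}$. Fix $\epsilon\in(0,1)$ and write $B=B(u_1,\epsilon)$. Then

$$\mathbb E[\pi(B)\mid u_1]\le\frac1N+\lambda q(B)\le2\lambda\max(e^{-k},q(B)).$$

By Markov's inequality, $\pi(B)\le4\lambda\max(e^{-k},q(B))$ with conditional probability at least $\frac12$. On this event,

$$k\wedge\log\frac e{q(B)}\le\log(4e\lambda)+\log\frac1{\pi(B)} .$$

It follows that

$$\sqrt{k\wedge\log\frac e{q(B)}}\le\sqrt{\log(4e\lambda)}+2\,\mathbb E\Big[\sqrt{\log\frac1{\pi(B)}}\ \Big|\ u_1\Big].$$

Integrate over $\epsilon\in(0,1)$ and over $u_1$. The left side gives $\mathbb E\phi_q(u_1)\ge\lambda/2$. Since the $u_j$ are exchangeable, Lemma 5 bounds the contribution of the last term by $CW$. Thus

$$\lambda/2\le\sqrt{\log(4e\lambda)}+CW,$$

and so $\lambda\le C(1+W)$. Also $W\ge\mathbb E|G(u_1)|=\sqrt{2/\pi}$. Therefore $\lambda\le CW$, and (14) gives $\Gamma\le CK$. ∎

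*Proof of Theorem 4.* Equivalence (3) follows from (5), Lemma 1 and Lemma 6.

Changing one observation changes $d_r(P,P_n)$ by at most $D_r/n$. By McDiarmid's inequality, for $t>0$ and either sign,

$$\mathbb P\Big[\pm\big(d_r(P,P_n)-\mathbb E\,d_r(P,P_n)\big)>tD_r/\sqrt n\Big]\le e^{-2t^2}.\tag{15}$$

Moreover $d_r(P,P_n)\le D_r$ always, by Minkowski's inequality. Together with (3), these two facts prove (a).

For (b) we treat the two terms of (2) separately. Choose $x,y$ with $\|\delta_x-\delta_y\|_{\mu,r}\ge D_r/2$, and let $P=\frac12(\delta_x+\delta_y)$. Then $d_r(P,P_n)\ge D_r|S_n|/(4n)$, where $S_n$ is a sum of $n$ Rademacher variables.

There is $c>0$ such that $\mathbb P[S_m\ge c\sqrt m]\ge\frac14$ for all $m\ge1$. This follows from the central limit theorem for large $m$, and from $\mathbb P[S_m\ge1]\ge\frac14$ for the remaining $m$. Split the $n$ signs into $h=n\wedge\lfloor\log_4(2/\delta)\rfloor\ge1$ blocks, each of size at least $\lfloor n/h\rfloor$. By independence and symmetry,

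$$\mathbb P\big[|S_n|\ge c\sqrt{nh}\big]\ge2\cdot4^{-h}\ge\delta .$$

So, with probability at least $\delta$,

$$\sqrt n\,d_r(P,P_n)\ge cD_r\sqrt{n\wedge\log\tfrac1\delta}.\tag{16}$$

Let $c_0$ be a universal constant with $K\ge c_0J_{r,n}$. If $J_{r,n}\le4D_r/c_0$, then (16) already proves (b). Otherwise, choose another $P$ with $\sqrt n\,\mathbb E\,d_r(P,P_n)\ge c_0J_{r,n}/2$. By (15) with $t=1$, we have $\sqrt n\,d_r(P,P_n)\ge c_0J_{r,n}/4$ with probability at least $\frac12$. Of the two distributions, take the one corresponding to the larger term of (2). ∎

*Proof of Corollary 2.* Let $V=\max_{d\le n}\sqrt d\,p_d^{1/r}$, and note that $D_r=p_1^{1/r}$. We may assume $D_r>0$, since otherwise both sides vanish.

We first show that $V\le CK$. The term $d=1$ is at most $4K$ by Lemma 2. For $2\le d\le n$, apply Lemma 2 to points $x_1,\dots,x_d$ and their empirical measure $Q$. If $f(x_i)=(1+\sigma_i)/2$ for all $i$, then

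$$\sum_i\sigma_i(f(x_i)-Qf)=\frac d2-\frac1{2d}\Big(\sum_i\sigma_i\Big)^2 .$$

This quantity is nonnegative and has mean $(d-1)/2$. Hence $\frac{d-1}2\,p_d^{1/r}\le4K\sqrt d$, and $V\le16K$.

For the converse, let $m=n\wedge\lceil r\rceil$. Since $J_{r,n}=J_{r,m}$, Theorem 4 gives $K\le C\sqrt m\,\Delta_{r,m}$. By (5) at sample size $m$, it suffices to fix $2m$ points and bound $\mathbb E_\sigma\|Z(f)\|_{L_r(\mu)}$ by $CV$.

Now $Z(f)$ depends only on the pattern $v\in\{0,1\}^{2m}$ of $f$ on these points, and we write $Z(v)$ for it. Let $\omega(v)$ be the $\mu$-mass of that pattern, raised to the power $1/r$. There are $4^m\le16^r$ patterns, so

$$\|Z(f)\|_{L_r(\mu)}\le16\max_v\omega(v)|Z(v)| .$$

Constant patterns have $Z(v)=0$, and all others have $\omega(v)\le D_r$. For $i\ge1$ let $T_i=\{v:\omega(v)\ge2^{-i}D_r\}$ and $U_i=\max_{v\in T_i}|Z(v)|$, with $U_i=0$ if $T_i$ is empty. Then

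$$\max_v\omega(v)|Z(v)|\le\sup_{i\ge1}2^{1-i}D_rU_i .$$

Let $h_i\le2m$ be the larger of $1$ and the VC-dimension of $T_i$. Then $p_{h_i}^{1/r}\ge2^{-i}D_r$. Since $(p_d)$ is non-increasing and $\lceil h_i/2\rceil\le n$, we get $2^{-i}D_r\sqrt{h_i}\le\sqrt2\,V$.

The classical bound for Rademacher averages of VC classes [18, Theorem 2.6.4 and Corollary 2.2.8] gives $\mathbb EU_i\le C\sqrt{h_i}$. Changing one sign changes $U_i$ by at most $2/\sqrt m$, so $\operatorname{Var}U_i\le1$ by the Efron-Stein inequality. Therefore

$$\mathbb E\sup_i2^{1-i}D_rU_i\le\sup_i2^{1-i}D_r\,\mathbb EU_i+\sum_i2^{1-i}D_r\,\mathbb E|U_i-\mathbb EU_i|\le CV+2D_r\le CV.\qquad∎$$

## References

[1] N. Alon, S. Hanneke, S. Moran and T. Waknine. *Uniform convergence at optimal rate and scale.* arXiv:2610.24336, 2026.

[2] J.-Y. Audibert and O. Bousquet. *Combining PAC-Bayesian and generic chaining bounds.* J. Mach. Learn. Res., 8:863–889, 2007.

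[3] W. Bednorz and R. Latała. *On the boundedness of Bernoulli processes.* Ann. of Math., 180:1167–1203, 2014.

[4] A. Caponnetto, E. De Vito and M. Pontil. *Entropy conditions for $L_r$-convergence of empirical processes.* Adv. Comput. Math., 30:355–373, 2009.

[5] S. Chatterjee. *A simple invariance theorem.* arXiv:math/0508213, 2005.

[6] V. Chernozhukov, D. Chetverikov and K. Kato. *Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors.* Ann. Statist., 41:2786–2819, 2013.

[7] Y. Chu and M. Raginsky. *Upper and lower bounds on expected soft maxima of Gaussian processes.* arXiv:2606.22611, 2026.

[8] X. Fernique. *Régularité des trajectoires des fonctions aléatoires gaussiennes.* Lecture Notes in Mathematics, 480:1–96, 1975.

[9] E. Giné and J. Zinn. *Gaussian characterization of uniform Donsker classes of functions.* Ann. Probab., 19:758–782, 1991.

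[10] W. B. Johnson and G. Schechtman. *Computing $p$-summing norms with few vectors.* Israel J. Math., 87:19–31, 1994.

[11] D. R. Lewis. *Finite dimensional subspaces of $L_p$.* Studia Math., 63:207–212, 1978.

[12] J. Liu. *Two-sided bounds for entropic optimal transport via a rate-distortion integral.* arXiv:2604.14061, 2026.

[13] J. Liu and I. Zadik. *A Bayesian proof of the Bernoulli theorem.* arXiv:2608.11031, 2026.

[14] M. Rudelson and R. Vershynin. *Combinatorics of random processes and sections of convex bodies.* Ann. of Math., 164:603–648, 2006.

[15] M. Talagrand. *Regularity of Gaussian processes.* Acta Math., 159:99–149, 1987.

[16] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* 2nd edition, Springer, 2021.

[17] N. Tomczak-Jaegermann. *Computing 2-summing norm with few vectors.* Ark. Mat., 17:273–277, 1979.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
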